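# Learning Partial Orders with Ties from Rank Data: a Statistical–Computational Gap under the Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian models for hierarchies treat ranked lists as noisy random linear extensions of a partial order, and use priors which favour low dimension and ties. We ask how much these priors gain, and how much of the gain is available in polynomial time. Given $N$ complete lists of $n$ actors, we seek the least $a$ for which the squared Hellinger risk is at most $n^a/N$ for all $n$ and $N$, up to logarithms. Suppose the order has dimension at most a fixed $K\ge3$ and at most $\sqrt n$ tie classes. The noise-free maximum likelihood estimator has $a=2$. The posterior predictive distribution of Jiang and Nicholls, averaged over sample sizes, has the optimal value $a=1$ at every fixed level of Mallows noise. We give a polynomial-time estimator with $a=3/2$, for noise-free lists or a known dispersion $\theta>\log2$. With no restriction on ties it has $a\le5/3$. Under the planted clique hypothesis, no polynomial-time estimator has $a<3/2$, and the posterior predictive distribution cannot be sampled accurately in polynomial time, even on data from the observation model.

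**Keywords:** Partial Order, Linear Extensions, Ties, Mallows Noise, Sample Complexity, Planted Clique

## 1. Introduction

Rank data are usually explained by one total order, or by a mixture of a few. A mixture of a fixed number of Mallows (1957) models can be learned in polynomial time (Liu and Moitra, 2018; Mao and Wu, 2022). When some actors are incomparable, a better parameter is a partial order, and each list comes from one of its linear extensions. This is a mixture with up to $n!$ components, to which those results do not apply.

Partial orders have been estimated by maximum likelihood (Beerenwinkel et al., 2007) and by Bayesian methods (Nicholls and Muir Watt, 2011). The priors build on the random orders of Winkler (1985), which intersect $K$ total orders. Jiang and Nicholls (2024) let $K$ vary, cluster the actors into tied classes and add Mallows noise. They prove consistency for a fixed set of actors in the noise-free model without ties. Computation has been the main obstacle. Counting linear extensions is #P-complete (Brightwell and Winkler, 1991), which has led authors to restrict the class of orders (Jiang et al., 2023) or to replace the likelihood (Li et al., 2026). We know of no earlier result on how the number of lists needed under these priors grows with the number of actors.

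This paper gives such results for complete lists. Table 1 shows the least exponent $a$ in a risk bound $n^a/N$, valid for all $n$ and $N$ up to logarithms, over orders of dimension at most a fixed $K\ge3$.

| Estimator | At most $\sqrt n$ tie classes | Any ties | Conditions |
|---|---|---|---|
| Intersection order (MLE) | $2$ | $2$ | no noise |
| Best in polynomial time | $3/2$ | in $[3/2,\,5/3]$ | upper bounds: no noise or known $\theta>\log 2$; lower bounds: planted clique |
| Bayes, and best possible | $1$ | $1$ | any fixed $\theta$, unknown |

*Table 1: Risk exponents.*

The middle row is the main contribution. Its upper bounds come from an algorithm which returns a partial order and never evaluates a likelihood. Its lower bound covers every efficient method of predicting a new list, including MCMC and variational approximations.

The use of planted clique in statistical lower bounds follows Berthet and Rigollet (2013). The closest precedent is Shah et al. (2016). For independent pairwise comparisons governed by a total order with indifference sets, they found that efficient estimators lose a factor $\sqrt n$ and least squares a factor $n$. In our setting the comparisons within a list are dependent, and the loss is not a sum over pairs. We borrow the split into frequent and rare matrix entries from Shamir and Shalev-Shwartz (2014), the planting of decoy cliques from Kothari et al. (2023), and edge cloning from Brennan et al. (2018). De et al. (2015) also use approximate sampling to learn a uniform distribution on an unknown set.

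Sections 2 and 3 define the prior and observation models. Section 4 treats inference with no limit on computation. Section 5 gives the polynomial-time estimator and Section 6 the computational lower bounds. Longer proofs are in the appendices.

### 1.1. Motivation

Jiang and Nicholls (2024) report Bayes factors in favour of ties and variable dimension, and suggest parsimony as one reason. They also argue that #P-hardness probably prevents a tractable total-order model from doing the work of a partial order model. These remarks raise two questions: what is the parsimony worth, and what prevents us from exploiting it quickly?

Table 1 values the parsimony at a factor $n$. Under planted clique, a polynomial-time method can recover at most $\sqrt n$ of that factor. The obstruction is not counting. It is present without noise, where the likelihood can be approximated to arbitrary relative accuracy in randomised polynomial time (Karzanov and Khachiyan, 1991). The hard part of our examples is finding the tie classes.

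### 1.2. Partial orders

We identify a partial order $h$ on $[n]$ with its matrix, so $h_{uv}=1$ if $u\succ_h v$ and $h_{uv}=0$ otherwise. A *list* is a permutation of $[n]$. Its *reversal matrix* $X(l)$ has $X(l)_{uv}=1$ if $v$ comes before $u$ in $l$, and $0$ otherwise. With $\langle A,B\rangle=\sum_{u,v}A_{uv}B_{uv}$, the number of relations of $h$ broken by $l$ is $\langle h,X(l)\rangle$. The lists which break none are the *linear extensions* $\mathcal L[h]$, and $L(h)=|\mathcal L[h]|$. A uniform linear extension can be sampled to within total variation $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$ (Bubley and Dyer, 1999).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. In risk bounds $n,N\ge2$ and $\Lambda=\log(nN)$. The letter $c$ denotes a positive constant which may change from line to line, and may depend on the noise level and prior hyperparameters.

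## 2. Prior Models for Partial Orders with Ties

**Definition 1 (Ties and dimension).** An order has *at most $C$ tie classes* if $[n]$ can be split into at most $C$ classes, so that actors in a class are unordered and have the same relations to everyone else. The family $\mathcal H(n,K,C)$ consists of the orders obtained by choosing at most $C$ classes and $K$ total orders on them, with $u\succ v$ when the class of $u$ is strictly above that of $v$ in all $K$.

Thus $\mathcal H(n,K,n)$ contains every order of dimension at most $K$.

**Definition 2 (The $(PDP,\rho)$ prior; Jiang and Nicholls, 2024).** Draw a geometric $K\ge1$, a correlation $\rho\sim\mathrm{Beta}(1,\eta_\rho)$, and a Poisson–Dirichlet partition with discount $\eta_a\in[0,1)$ and strength $\eta_b>-\eta_a$. Give each class an independent centred Gaussian vector in $\mathbb R^K$, with unit variances and correlations $\rho$. The $K$ coordinates supply the total orders in Definition 1.

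For $\eta_a>0$ the number of classes is of order $n^{\eta_a}$, so $C=\sqrt n$ corresponds to discount $1/2$. Our algorithm uses dimension only through the following standard dyadic factorisation.

**Proposition 1.** *If $h\in\mathcal H(n,K,n)$ then $\|h\|_*\le n(\log_2 2n)^K$.*

*Proof.* In one of the total orders, code the rank of each actor's class by $b=\lceil\log_2n\rceil$ bits. Then $u$ is above $v$ exactly when some string $\sigma$, necessarily unique, has $\sigma1$ a prefix of $u$'s code and $\sigma0$ a prefix of $v$'s. The indicator of this event is an inner product of two $0/1$ vectors indexed by $\sigma$, each with at most $b$ ones. Taking tensor products over the $K$ orders gives $h=PQ^{\mathsf T}$ with $\|P\|_F^2,\|Q\|_F^2\le nb^K$. Finally $\|h\|_*\le\|P\|_F\|Q\|_F$. ∎

## 3. Observation Models for List Data

In the noise-free model the lists $y_1,\dots,y_N$ are independent draws from the uniform distribution $p_h$ on $\mathcal L[h]$. With Mallows noise of dispersion $\theta$, and $q=e^{-\theta}$, they are independent draws from
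$$p_{h,\theta}(y)=\sum_l p_h(l)\frac{q^{d(l,y)}}{\Psi_n},\qquad \Psi_n=\prod_{j=1}^n\frac{1-q^j}{1-q},$$
where $d$ is the Kendall distance. Equivalently, the positions of $l\sim p_h$ are rearranged by an independent Mallows permutation. We fix $\theta\in(0,\infty]$, with $\theta=\infty$ meaning no noise. In statements about running time, $q$ is rational.

An *estimator* maps the data to a distribution $\hat p$ on lists. Its *risk* is $\mathbb E\,d_H^2(\hat p,p_{h,\theta})$, where
$$d_H^2(p,p')=\tfrac12\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2\le d_{TV}(p,p').$$
It is *polynomial-time* if a randomised algorithm, given the data, draws from $\hat p$ in time polynomial in $n$ and $N$. An efficient algorithm which returns an order $\hat h$ gives such an estimator by sampling $p_{\hat h,\theta}$. By convexity and data processing, the risk is then at most $\mathbb E\,d_{TV}(p_{\hat h},p_h)$ plus a negligible sampling error.

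## 4. Bayesian Inference

The noise-free maximum likelihood estimator is the *intersection order*, which has $u\succ v$ when $u$ precedes $v$ in every list. It gains nothing, in the worst case, from ties or low dimension.

**Proposition 2.** *(a) Without noise, the intersection order has risk at most $n^2/(N+1)$ for every $h$. For all large $n$ divisible by 8, its risk at $N=\lfloor c_1n^2\rfloor$ is at least $c_2$ for some $h\in\mathcal H(n,3,4)$.*

*(b) For every fixed $\theta$ and all large even $n$, every estimator has risk at least $c_2$ at $N=\lfloor c_1n\rfloor$ for some $h\in\mathcal H(n,3,4)$.*

*Here $c_1,c_2>0$ are constants.*

Proof: see Appendix E.

Now take the prior of Definition 2 with an independent Gamma prior on $\theta$. The *Bayes estimator* is the average, over $i=0,\dots,N-1$, of the posterior predictive distribution given $y_1,\dots,y_i$.

**Proposition 3.** *For every fixed $\theta\in(0,\infty]$ and every $h\in\mathcal H(n,K,n)$, the Bayes estimator has risk at most $c(nK\log n+\log N)/N$.*

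Proof: see Appendix A, which uses the argument of Barron (1987).

## 5. Inference in Polynomial Time

**Theorem 1.** *Suppose $\theta\in(\log2,\infty]$ is fixed and known, and a bound $\Gamma\ge\max(1,\|h\|_*)$ is given. There is a randomised polynomial-time algorithm which returns a partial order $\hat h$ such that, if $h$ has at most $C$ tie classes,*
$$\mathbb E\,d_{TV}(p_{\hat h},p_h)\le c\,\Lambda^4\,\frac{\Delta}{N},\qquad \Delta=\min\{n\Gamma^{2/3},\ \sqrt n\,\Gamma+nC\}.$$
*The algorithm does not use $C$. For fixed $K$ and $\Gamma=n(\log_22n)^K$, the bound is $n^{3/2}/N$ on $\mathcal H(n,K,\sqrt n)$ and $n^{5/3}/N$ on $\mathcal H(n,K,n)$, up to logarithms.*

Every matrix in $[0,1]^{n\times n}$ has nuclear norm at most $n^{3/2}$, so we assume $\Gamma\le n^{3/2}$. Then $\sqrt n\,\Gamma\le\Delta$.

### 5.1. Building an order from a convex set

We will summarise the data by a convex set $\mathcal D\subset[0,1]^{n\times n}$ of matrices with zero diagonal, containing both $0$ and $h$. Define
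$$\operatorname{cost}(\mathcal D)=\sup_{A\in\mathcal D}\ \mathbb E_{l\sim p_h}\min\{1,\langle A,X(l)\rangle\}.$$
A small cost means that relations drawn from any $A\in\mathcal D$ exclude few true linear extensions.

It is harder to ensure that enough relations are drawn, because omissions interact. If one antichain of $n/2$ actors lies above another, omitting one relation multiplies $L(h)$ by $1+4/n^2$, while omitting all $n^2/4$ multiplies it exponentially. We therefore add relations one at a time, and simulate from the current order to see where more are needed.

> **Algorithm 1.** Set $\lambda=\log(n^2(N+1))$, $T=\lceil\lambda n^2\log(n^2N)\rceil$ and $E=\emptyset$. Repeat $T$ times:
>
> 1. Let $Q$ be the mean of $X(l)$ over the lists which respect the relations in $E$. By sampling, compute $\hat Q$ with $\mathbb E\sum_{u,v}|\hat Q_{uv}-Q_{uv}|\le1/N$.
> 2. Find $A\in\mathcal D$ which maximises $\langle A,\hat Q\rangle$ to within $1/N$.
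> 3. Pick $(u,v)$ uniformly from $[n]^2$. With probability $A_{uv}$, add $u\succ v$ to $E$. If $E$ now has a cycle, stop and return the empty order.
>
> Return the transitive closure of $E$.

**Proposition 4.** *If $h\in\mathcal D$, the output $\hat h$ of Algorithm 1 satisfies*
$$\mathbb E\,d_{TV}(p_{\hat h},p_h)\le c\Lambda^2\big(\operatorname{cost}(\mathcal D)+1/N\big).$$

Proof: see Appendix B.

### 5.2. Noise-free lists

The next result allows arbitrary dependence between the entries of $W$. Ties improve the bound because, once class averages are projected out, the variance is as small as it would be for independent entries.

**Proposition 5.** *Let $W,W_1,\dots,W_N$ be independent and identically distributed in $\{0,1\}^{n\times n}$. For $1\le\Gamma\le n^{3/2}$, put*
$$\mathcal A=\{A\in[0,1]^{n\times n}:\ \|A\|_*\le\Gamma,\ \langle A,W_i\rangle=0\text{ for all }i\}.$$
*Suppose the law of $W$ is invariant under relabelling actors within each of at most $C$ classes, which is no restriction when $C=n$. Then*
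$$\mathbb E\sup_{A\in\mathcal A}\mathbb E_W\min\{1,\langle A,W\rangle\}\le c\Lambda\Delta/N.$$

Proof: see Appendix C.

Without noise we take $W_i=X(y_i)$, and let $\mathcal D$ consist of the members of $\mathcal A$ with zero diagonal. This set contains $h$.

### 5.3. Mallows noise

With noise, an observed reversal need not refute a relation. A reversal by many places still does, with high probability. Short reversals can be controlled through the order in which two actors appear when they are adjacent.

**Proposition 6.** *Under the assumptions of Theorem 1, with $\theta<\infty$, a set $\mathcal D$ can be built from $2N$ lists in polynomial time so that*
$$\Pr(h\notin\mathcal D)\le c/N,\qquad \mathbb E\operatorname{cost}(\mathcal D)\le c\Lambda^2\Delta/N.$$
*It is cut out of $[0,1]^{n\times n}$ by zero constraints, the bound $\|A\|_*\le\Gamma$, and one linear inequality with coefficients in $[-1,1]$ and right side at least $1/N$.*

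Proof: see Appendix D.

*Proof of Theorem 1.* In its free coordinates, either set $\mathcal D$ is a convex body containing a cube of inverse-polynomial side, and it has an efficient approximate separation oracle. The ellipsoid method therefore carries out step 2 in polynomial time (Grötschel et al., 1988). Apply Proposition 4 conditionally on the data, and then Proposition 5 or 6. The event $h\notin\mathcal D$ contributes at most $c/N$, and halving the sample changes only constants. ∎

## 6. Computational Limits

**Hypothesis (Planted clique).** Fix any $\delta\in(0,1/2)$. Consider testing $G(m,1/2)$ against the same graph with a clique planted on $\lfloor m^{1/2-\delta}\rfloor$ uniformly chosen vertices. No randomised polynomial-time test has error probabilities summing to at most $1/2$ for all large $m$.

**Theorem 2.** *Assume the planted clique hypothesis, and fix $\theta\in(0,\infty]$ and $\eta\in(0,1/2)$. For every polynomial-time estimator there are infinitely many $n$, each with some $N\in[n^{2-\eta},n^2]$ and $h\in\mathcal H(n,3,\sqrt n)$, at which the risk exceeds $n^{3/2-\eta}/N$.*

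Proof: see Appendix F.

Theorems 1 and 2 give the middle row of Table 1. They also limit posterior computation.

**Corollary 1.** *Assume the planted clique hypothesis and fix $\theta\in(0,\infty]$. No polynomial-time algorithm samples the posterior predictive distribution of Section 4 to within expected total variation $1/n$, for all sample sizes and all true orders in $\mathcal H(n,3,\sqrt n)$.*

*Proof.* Run such an algorithm on the first $i$ lists, with $i$ uniform on $\{0,\dots,N-1\}$. By convexity, the triangle inequality for $d_H$ and Proposition 3, its risk for $N\le n^2$ is at most $cn\log n/N+2/n\le c'n\log n/N$. This contradicts Theorem 2. ∎

Theorem 2 concerns small errors. Without a restriction on ties, there is also a polynomial gap at fixed accuracy.

**Theorem 3.** *Consider returning, from noise-free lists and with probability at least $2/3$, an order $\hat h$ with $d_{TV}(p_{\hat h},p_h)\le1/2$, for every $h\in\mathcal H(n,3,n)$. With unlimited computation $O(n\log n)$ lists suffice. In polynomial time $n^{5/3+o(1)}$ suffice. Under the planted clique hypothesis, for no $\eta\in(0,1/2)$ does a polynomial-time algorithm succeed for all large $n$ with $\lceil n^{4/3-\eta}\rceil$ lists.*

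Proof: see Appendix G.

## 7. Conclusion and Future Work

For complete lists from orders of bounded dimension, the $(PDP,\rho)$ prior reduces the risk exponent from 2 to 1. With at most $\sqrt n$ tie classes, and no noise or known $\theta>\log2$, the best exponent in polynomial time is exactly $3/2$ under planted clique. The posterior mean dispersions 1.75 and 2.94 reported by Jiang and Nicholls (2024) lie in this range.

Several questions remain open. We do not know whether $3/2$ can be reached without a restriction on ties. The matching lower bound is proved for $N$ near $n^2$, so it does not determine the efficient risk at every sample size. Our algorithm does not cover incomplete lists, unknown dispersion or $\theta\le\log2$, and its running time is a large polynomial. Finally, the hard orders are not typical draws from the prior, and inference for typical draws may be easier.

## Appendix A. Proof of Proposition 3

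Represent $h$ by a partition and $K$ total orders. The prior gives this $K$ probability at least $e^{-cK}$, and gives $\rho\le1/2$ a fixed positive probability. In the sequential construction of the partition, each actor makes a prescribed choice with probability at least $\min(1-\eta_a,\eta_a+\eta_b)/(n+|\eta_b|)$.

Write the Gaussian coordinates of class $j$ as $\sqrt\rho\,\xi_j+\sqrt{1-\rho}\,\xi_{jk}$, using independent standard normals. All $|\xi_j|\le1$ with probability at least $2^{-n}$. Given such values and $\rho\le1/2$, the coordinates are independent, with densities at least some $c_0\in(0,1)$ on $[0,1]$. Each of the $K$ prescribed orders then has probability at least $c_0^n/n!$. Hence $h$ has prior mass at least $n^{-cnK}$.

If $\theta<\infty$ and $\theta'\in[\theta,\theta+1/(n^2N)]$, then $p_{h,\theta'}\ge e^{-1/N}p_{h,\theta}$ pointwise. If $\theta=\infty$ and $\theta'\ge\log(2nN)$, the same inequality follows from $\Psi_n\le(1-e^{-\theta'})^{-n}$. Either set of $\theta'$ has prior mass at least $(nN)^{-c}$.

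The marginal likelihood of any $N$ lists is therefore at least $e^{-c(nK\log n+\log N)}$ times their true likelihood. By the chain rule, the expected Kullback–Leibler divergences from $p_{h,\theta}$ to the $N$ successive predictive distributions sum to at most $c(nK\log n+\log N)$. Convexity and $d_H^2\le\mathrm{KL}$ finish the proof. ∎

## Appendix B. Proof of Proposition 4

**Lemma 1.** *Suppose $u\succ_hv$ but $v$ precedes $u$ in a list. Exchanging $u$ and $v$ strictly reduces the number of broken relations. Consequently*
$$\sum_l e^{-\lambda\langle h,X(l)\rangle}\le(1+1/N)L(h).$$

*Proof.* The pair $(u,v)$ is repaired. The only other pairs affected involve an actor $w$ between them. Their contribution changes from $h_{wv}+h_{uw}$ to $h_{wu}+h_{vw}$, which is no larger by transitivity. So a list breaking $j$ relations is within $j$ transpositions of $\mathcal L[h]$, and there are at most $n^{2j}L(h)$ such lists. Now sum the geometric series. ∎

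Let $r_t$ be the number of lists respecting $E$ after $t$ steps, divided by $L(h)$. If the algorithm stops at a cycle, set $r_t=0$ from then on and take all later matrices $A_t$ to be $0$.

*The number of lists falls to about $L(h)$.* Define $\Phi(r)=\log r$ for $r\ge1$ and $\Phi(r)=r-1$ for $r\le1$. This function is increasing and concave. Suppose $r_t\ge1$. Jensen's inequality and Lemma 1 give $e^{-\lambda\langle h,Q\rangle}\le(1+1/N)/r_t$, so
$$\lambda\langle h,Q\rangle\ge\Phi(r_t)-1/N.$$
Since $h\in\mathcal D$ and $|A_{uv}-h_{uv}|\le1$, the next matrix satisfies $\mathbb E\langle A,Q\rangle\ge\langle h,Q\rangle-2/N$, conditionally on the past. Adding $u\succ v$ multiplies $r_t$ by $1-Q_{uv}$, which by concavity lowers $\Phi$ by at least $Q_{uv}$. With $\epsilon=(1+2\lambda)/N$, it follows that
$$\mathbb E[\Phi(r_{t+1})-\epsilon\mid\text{past}]\le\Big(1-\frac1{\lambda n^2}\Big)(\Phi(r_t)-\epsilon).$$
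This also holds when $r_t<1$, because $\Phi(r_t)-\epsilon$ is then negative and cannot increase. As $\Phi(r_0)\le n^2$, we get $\mathbb E\Phi(r_T)\le\epsilon+1/N$.

*Few true extensions are lost.* Let $D$ be the fraction of $\mathcal L[h]$ which breaks the final set $E$. Fix $l\in\mathcal L[h]$. Given the past and $A_t$, step $t$ adds a relation broken by $l$ with probability $\pi_t=\langle A_t,X(l)\rangle/n^2$. Put $S_t=\pi_1+\dots+\pi_t$. Then
$$\Pr(l\text{ is lost})\le\Pr(S_T>1)+\mathbb E\sum_t\pi_t\mathbf 1\{S_t\le1\}\le2\,\mathbb E\min(1,S_T).$$
Here $S_T=(T/n^2)\langle\bar A,X(l)\rangle$, where the average $\bar A$ of the $A_t$ lies in $\mathcal D$. Averaging over $l$ gives $\mathbb ED\le2(T/n^2)\operatorname{cost}(\mathcal D)$.

*Conclusion.* Since $r_T\ge1-D$, when there is no cycle we have
$$d_{TV}(p_{\hat h},p_h)=1-\frac{1-D}{\max(1,r_T)}\le D+(\log r_T)_+\le2D+\Phi(r_T).$$
After a cycle the last expression equals 1, so it remains an upper bound. Take expectations and use $T/n^2\le c\Lambda^2$. ∎

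## Appendix C. Proof of Proposition 5

We use two concentration inequalities.

- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $G_i$ be independent centred $n\times n$ matrices with $\|G_i\|\le b$. Suppose $\sum\mathbb EG_iG_i^{\mathsf T}$ and $\sum\mathbb EG_i^{\mathsf T}G_i$ have norm at most $\sigma^2$. Then
$$\Pr\Big(\Big\|\sum G_i\Big\|\ge t\Big)\le2ne^{-t^2/(2\sigma^2+2bt/3)},\qquad \mathbb E\Big\|\sum G_i\Big\|\le\sigma\sqrt{2\log2n}+\tfrac b3\log2n.$$
- **Talagrand's inequality** (Bousquet, 2002). Let $Y_i$ be independent copies of a finite-valued $Y$. Let $\Xi=\sup_f\sum_{i\le N}(\mathbb Ef(Y)-f(Y_i))$, over a class of $[0,1]$-valued functions with $N\mathbb Ef(Y)\le\sigma^2$. Then
$$\Pr\Big(\Xi\ge\mathbb E\Xi+\sqrt{2t(\sigma^2+2\mathbb E\Xi)}+t/3\Big)\le e^{-t}.$$

*Truncation.* Put $p=2\Lambda/N$, and call an entry *rare* if $\Pr(W_{uv}=1)\le p$. Except with probability $n^2e^{-Np}\le1/N$, every other entry equals 1 in some $W_i$, so all $A\in\mathcal A$ vanish there.

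Fix $s\ge1$. Obtain $Y$ from $W$ by keeping only rare entries, and setting $Y=0$ if more than $s$ ones remain. Define $Y_i$ likewise, and put $f_A(Y)=\min\{1,\langle A,Y\rangle\}$. On the event above, Markov's inequality shows that every $A\in\mathcal A$ satisfies
$$\mathbb E_W\min\{1,\langle A,W\rangle\}\le n^2p/s+\mathbb Ef_A(Y),\qquad f_A(Y_i)=0\ \text{ for all }i.\tag{1}$$

*Two choices of parameters.* For an orthogonal projection $J$ and independent random signs $\varepsilon_i$, put
$$R=\Gamma\,\mathbb E\Big\|\sum_i\varepsilon_iJY_iJ\Big\|.$$
We have $\|JYJ\|\le\sqrt s$ and $\mathbb E(JYJ)(JYJ)^{\mathsf T}\preceq J\Sigma J$, where $\Sigma=\mathbb EYY^{\mathsf T}$. The estimates below apply equally to $Y^{\mathsf T}$.

1. Take $s=n\Gamma^{-2/3}$ and $J=I$. The matrix $\Sigma$ is symmetric and entrywise nonnegative, with row sums at most $snp$. Matrix Bernstein gives $R\le c\Gamma\Lambda\sqrt{ns}=c\Lambda n\Gamma^{2/3}$.
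2. Take $s=n$, and let $J$ project onto the vectors which sum to zero on each class. By invariance, $\Sigma$ is a nonnegative block-constant matrix plus a diagonal matrix. The entries of the latter are at most $\max_u\Sigma_{uu}\le np$, and $J$ annihilates the former. Hence $\|J\Sigma J\|\le np$ and $R\le c\Lambda\sqrt n\,\Gamma$.

*A uniform bound.* Write
$$\langle A,Y\rangle=\langle A-JAJ,Y\rangle+\langle A,JYJ\rangle.$$
For $A\in[0,1]^{n\times n}$, the matrix $A-JAJ$ has Frobenius norm at most $n$. It lies in a fixed subspace of dimension $d_0$, where $d_0=0$ in case 1 and $d_0\le2nC$ in case 2. Take a $1/(nN)$-net of this ball with at most $(3n^2N)^{d_0}$ points. Put $t=\log N+d_0\log(3n^2N)$ and $r=c_*(R+t+1)$, where $c_*$ is a large absolute constant.

For a net point $G$, consider the functions
$$f(Y)=\operatorname{clip}_{[0,1]}\big(\langle G,Y\rangle+\langle A,JYJ\rangle\big)\quad\text{with }\|A\|_*\le\Gamma\text{ and }N\mathbb Ef\le r+1.$$
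If this class is nonempty, let $\Xi_G$ be its supremum as above. Symmetrisation, the contraction principle (Ledoux and Talagrand, 1991) and duality of the nuclear and operator norms give $\mathbb E\Xi_G\le2R$. By Talagrand's inequality and a union bound, all $\Xi_G<r-2$ except with probability $1/N$.

Suppose that, on this event, some $A\in\mathcal A$ has $N\mathbb Ef_A\ge r$. Scale $A$ down until equality holds; it remains in $\mathcal A$. Choose the net point $G$ nearest to $A-JAJ$. The corresponding $f$ is uniformly within $1/N$ of $f_A$. So it belongs to the class and gives $\Xi_G\ge r-2$, a contradiction.

By (1), the expectation in the proposition is at most $n^2p/s+(r+2)/N$. Cases 1 and 2 give the two terms in $\Delta$. ∎

## Appendix D. Proof of Proposition 6

Here $0<q<1/2$. We may assume $N\ge c\Lambda$ for a large $c$, since otherwise the constraints $\|A\|_*\le\Gamma$ and $A_{uu}=0$ alone suffice. Let $l\sim p_h$, and let $y$ be its noisy version. Write
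$$b_{uv}=\Pr(v\text{ is immediately before }u\text{ in }l),\qquad m_{uv}=\Pr(u,v\text{ are adjacent in }y).$$

### D.1. Linear extensions

**Lemma 2.** *Let $u$ and $v$ be incomparable.*

*(a) They are exactly $j$ places apart in $l$ with probability at most $2^jb_{uv}$.*

*(b) If $u$ precedes $v$ in $l$ with probability at least $0.3$, then $v$ is between 1 and $j$ places before $u$ with probability at most $14jb_{uv}$.*

Part (a) is related to the inequalities of Kahn and Saks (1984). We give a direct proof.

*Proof.* (a) Exchanging adjacent actors shows that $b_{uv}=b_{vu}$. Suppose $u$ is $j$ places before $v$. Among the actors between them, move those above $v$ in $h$ to just before $u$, and the rest to just after $v$, keeping the order within each group. By transitivity the result is a linear extension. The original is determined by the result and a binary word of length $j-1$. The opposite order is symmetric.

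(b) Let $z$ be uniform on the polytope $\{z\in[0,1]^n:z_w\ge z_{w'}\text{ if }w\succ_hw'\}$. Sorting $z$ in decreasing order gives $l\sim p_h$, independently of the sorted values, which are uniform order statistics (Stanley, 1986). The difference $\xi=z_v-z_u$ has a log-concave density $f$ and a log-concave distribution function $F$ (Prékopa, 1973).

Zero is interior to the support. A single spacing has density $n$ at zero, and a sum of two or more has density zero there. Hence $f(0)=nb_{uv}$. Since $f/F$ is nonincreasing, $f(x)\le f(0)/F(0)\le nb_{uv}/0.3$ for $x\ge0$. Given the event in (b), $\xi$ is positive with mean at most $j/n$, so $\xi\le2j/n$ with probability at least $1/2$. The event therefore has probability at most $4jb_{uv}/0.3$. ∎

### D.2. The noise

By Lemma 1 applied to the total order $l$, the noise reverses any given pair with probability at most $q/(1+q)\le1/3$. For a pair $j$ places apart, the formula of Mallows (1957) gives the reversal probability
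$$\frac{jq^j}{1-q^j}-\frac{(j+1)q^{j+1}}{1-q^{j+1}}\le2jq^j.\tag{2}$$
Put $D=\lceil\log_2(2n^3N^2)\rceil$. By (2), except with probability $N^{-2}$, no pair more than $D$ places apart is reversed. In that case no actor moves more than $D$ places.

Let $B(y)_{uv}$ indicate that $v$ is immediately before $u$ in $y$, and put $Y=B-qB^{\mathsf T}$. Exchanging an adjacent pair changes the Kendall distance by exactly one. Hence
$$\mathbb E[Y_{uv}\mid l]=(1-q^2)\,X(l)_{uv}\Pr(B_{uv}=1\mid l).$$
If $v,u$ occupy positions $i,i+1$ of $l$, the last probability is at least
$$\Psi_{i-1}\Psi_{n-i-1}/\Psi_n\ge(1-q)^2\prod_{j\ge1}(1-q^j).$$
So $\mathbb EY_{uv}\ge c\,b_{uv}$ for every pair, and $\mathbb EY_{uv}=0$ when $u\succ_hv$.

By the same exchange and (2), a pair $j$ places apart in $l$ is adjacent in $y$ with probability at most $(1+1/q)2jq^j\le3jq^{j-1}$. For incomparable pairs, Lemma 2(a) now gives $m_{uv}\le6b_{uv}/(1-2q)^2$. This is the step which needs $\theta>\log2$. Thus, for a known $\kappa>0$,
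$$\mathbb EY_{uv}\ge\kappa\,m_{uv}\quad\text{whenever }u,v\text{ are incomparable}.\tag{3}$$

### D.3. The set $\mathcal D$

Among the first $N$ lists, let $n_{uv}$ count those in which $u,v$ are adjacent. Put $\Omega=\{(u,v):n_{uv}\le24\Lambda/\kappa^2\}$. Impose $A_{uv}=0$ if $u=v$, or if any of the following holds in these lists.

1. In some list $v$ is more than $2D$ places before $u$.
2. In more than $0.4N$ lists $v$ precedes $u$.
3. The pair is outside $\Omega$ and $\sum_iY(y_i)_{uv}\ge\kappa n_{uv}/2$.

Except with probability $c/N$, all of the following hold.

- No relation of $h$ is set to zero.
- Every surviving pair $(u,v)$ has $u$ before $v$ in $l$ with probability at least $0.3$.
- Every surviving incomparable pair lies in $\Omega$.
- Every pair in $\Omega$ has $m_{uv}\le c\Lambda/N$.

For rule 1, this follows from the displacement bound. For rule 2, Hoeffding's inequality puts all precedence frequencies within $0.05$ of their means. The mean for "$v$ before $u$" is at most $1/3$ when $u\succ_hv$, and is always at least $2/3$ of the corresponding probability for $l$. For rule 3, condition on which lists have the pair adjacent. The $n_{uv}$ terms are then independent and lie in $[-1,1]$. They have mean $0$ if $u\succ_hv$, and mean at least $\kappa$ for an incomparable pair by (3), so Hoeffding's inequality applies again. The last assertion is a Chernoff bound.

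Condition on this event. Let $\bar Y$ be the average of $Y(y_i)$ over the other $N$ lists, with entries outside $\Omega$ set to zero. Restricted to $\Omega$, each of $B$ and $B^{\mathsf T}$ has at most one nonzero entry in any row or column. Its product with its transpose, in either order, is therefore diagonal, with expected entries at most $cn\Lambda/N$. Matrix Bernstein gives
$$\|\bar Y-\mathbb E\bar Y\|\le\zeta:=c\Lambda\sqrt n/N$$
except with probability $1/N$.

Define $\mathcal D$ by the zero constraints, $\|A\|_*\le\Gamma$ and $\langle A,\bar Y\rangle\le\Gamma\zeta$. Since $\langle h,\mathbb E\bar Y\rangle=0$, we have $h\in\mathcal D$. A surviving pair is either a relation of $h$, with $b_{uv}=0$, or an incomparable pair in $\Omega$. So every $A\in\mathcal D$ satisfies
$$\sum_{u,v}A_{uv}b_{uv}\le c\langle A,\mathbb E\bar Y\rangle\le2c\,\Gamma\zeta.$$

Finally, let $W(y)_{uv}$ indicate that $v$ is more than $2D$ places before $u$. If no actor moves more than $D$ places, every reversal in $l$ by more than $4D$ places is recorded by $W(y)$. Lemma 2(b) then gives
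$$\mathbb E\min\{1,\langle A,X(l)\rangle\}\le\mathbb E\min\{1,\langle A,W(y)\rangle\}+N^{-2}+56D\sum_{u,v}A_{uv}b_{uv}.$$
By rule 1 and the exchangeability of tied actors, Proposition 5 bounds the expected supremum of the first term. The last term is at most $c\Lambda^2\sqrt n\,\Gamma/N\le c\Lambda^2\Delta/N$. The exceptional events contribute at most $c/N$. ∎

## Appendix E. Two-Tier Orders and Proof of Proposition 2

Split $n=2M$ actors into tiers $U$ and $V$ of size $M$. Take $U'\subset U$ and $V'\subset V$ of size at most $\beta M$, with $\beta\le1/4$. For $F\subset U'\times V'$, let $h_F$ have the relations $u\succ v$ for $(u,v)\in(U\times V)\setminus F$, and no others.

*Dimension.* Suppose $F$ is $U'\times V'$ minus *blocks* $U_i\times V_i$, $i=1,\dots,g$, where the $U_i$ are disjoint and so are the $V_i$. Let $U_0,V_0$ be the remaining parts of $U',V'$, and put $U_*=U\setminus U'$ and $V_*=V\setminus V'$. Then $h_F\in\mathcal H(n,3,2g+4)$, because it is the intersection of
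$$\begin{aligned}&U_*,\ U_1,V_1,\dots,U_g,V_g,\ U_0,V_0,\ V_*;\\&U_*,\ V_0,U_0,\ U_g,V_g,\dots,U_1,V_1,\ V_*;\\&U_0,\dots,U_g,\ U_*,V_*,\ V_0,\dots,V_g.\end{aligned}$$

*Shapes.* A list is determined by its order within each tier and its *shape* $\mu$. This is the Young diagram of pairs $(i,j)$ for which the $i$th last member of $U$ follows the $j$th member of $V$. The list extends $h_F$ exactly when these $|\mu|$ reversed pairs of actors lie in $F$.

Let $\nu_\mu$ be the uniform law on lists of shape $\mu$, and let $s(\mu)$ be the number of rows plus the number of columns. There are at most $2^{s-2}$ shapes with $s(\mu)=s\ge2$. In an extension, all $s$ actors involved must lie in $U'\cup V'$, which has $\nu_\mu$-probability at most $\beta^s$. Hence
$$p_{h_F}=\frac1w\sum_\mu\nu_\mu(\,\cdot\cap\mathcal L[h_F]),\qquad 1\le w\le1+2\beta^2,\qquad p_{h_F}\{s(\mu)>s\}\le(2\beta)^s.\tag{4}$$

Let $\mathcal E_{uv}$ be the event that the list consists of $U\setminus\{u\}$ in some order, then $v$, then $u$, then $V\setminus\{v\}$. These events are disjoint.

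**Lemma 3.** *Put $\gamma=\prod_{j\ge1}(1-q^j)$. Uniformly in $F$ and $(u,v)\in U'\times V'$, as $M\to\infty$,*
$$M^2p_{h_F,\theta}(\mathcal E_{uv})=\gamma q+\gamma(1-q)^2\,\mathbf 1\{(u,v)\in F\}+O(\beta)+o(1).$$

*Proof.* Expand using (4). From the empty shape, the noise produces the one-cell shape with probability $q\Psi_M^2/\Psi_{2M}\to\gamma q$, and the reversed pair is uniform on $U\times V$.

The one-cell shape with pair $(u,v)$ has weight $\mathbf 1\{(u,v)\in F\}/M^2$. The noise keeps it in $\mathcal E_{uv}$ with probability $\Psi_{M-1}^2/\Psi_{2M}\to\gamma(1-q)^2$.

For the remaining terms, condition on the shape and on the noise permutation. The event puts $u$ and $v$ at specified positions of $l$, which has $\nu_\mu$-probability at most $M^{-2}$. At least $\max(1,s(\mu)-2)$ other specified positions must hold members of $U'\cup V'$, each with conditional probability at most $\beta$. These terms total at most $M^{-2}\big(\beta+\sum_{s\ge3}(2\beta)^{s-2}\big)\le5\beta/M^2$. ∎

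*Decoding.* Let $\gamma'=\gamma(1-q)^2$. Take $\beta$ small and $M$ large enough that the error in Lemma 3 is at most $\gamma'/8$. For any law $\hat p$, estimate each $M^2\hat p(\mathcal E_{uv})$ to within $\gamma'/8$. Let $\hat F$ contain the pairs of $U'\times V'$ whose estimate exceeds $\gamma q+\gamma'/2$.

For a misclassified pair, the probabilities of $\mathcal E_{uv}$ under $\hat p$ and $p_{h_F,\theta}$ differ by at least $\gamma'/(4M^2)$, and the latter is at most $2/M^2$. Their square roots therefore differ by at least $c/M$. Summing over the disjoint events gives
$$|\hat F\triangle F|\le cM^2\,d_H^2(\hat p,p_{h_F,\theta}).\tag{5}$$

*Proof of Proposition 2.* (a) The intersection order contains $h$. So its total variation error is the probability that a new list shows some ordered pair for the first time. At most $n^2$ of $N+1$ lists can be the only one to show some ordered pair, and exchangeability gives the upper bound.

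For the lower bound, take $|U'|=|V'|=M/4$ and $F=U'\times V'$. By (4), $\mathbb E|\mu|$ is bounded. For small $c_1$, on average at least half the pairs in $F$ are never reversed. For each such pair the estimate gives $\mathcal E_{uv}$ probability zero, while the truth gives it $1/(wM^2)$.

(b) Fix a small $\beta$, take $|U'|=|V'|=\lfloor\beta M\rfloor$, and let $F=S\times V'$ with $S\subset U'$. These orders lie in $\mathcal H(n,3,4)$. The Gilbert–Varshamov bound supplies $e^{cn}$ sets $S$ whose pairwise symmetric differences have size at least $|U'|/4$. By (5), the corresponding laws are separated by a constant in $d_H$. By (4), each is at most $2p_{h_{U'\times V'},\theta}$ pointwise. So $N$ lists carry at most $N\log2$ of information about $S$, and Fano's inequality gives the claim. ∎

## Appendix F. Proof of Theorem 2

Suppose a polynomial-time estimator violates the theorem. Put $\delta=\eta/12$. For an input graph on $m$ vertices, set
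$$k=\lfloor m^{1/2-\delta}\rfloor,\quad g=\lfloor m/k\rfloor,\quad M=\lceil m^{1+3\delta}\rceil,\quad n=2M,\quad N=m^2,\quad \beta=2m/M.$$
For large $m$ we have $N\in[n^{2-\eta},n^2]$ and $2g+4\le\sqrt n$.

*Step 1: add decoys.* Split the vertices into left and right halves. If a clique is planted, then with probability $1-o(1)$ its two parts have sizes $k_1,k_2\ge k/3$. We run everything below for each such guess with $k_1+k_2=k$.

Add $g-1$ complete bipartite blocks of size $k_1\times k_2$ on new vertices. Keep the input edges between the halves, and decide every other left–right pair by a fair coin. Randomly relabel each side. Call the sides $U',V'$, and pad each to a tier of size $M$.

Suppose a clique is planted and the guess is correct. There are then $g$ blocks, one of which comes from the clique and is called *hidden*. Let $F$ be their complement in $U'\times V'$, so that $h_F\in\mathcal H(n,3,\sqrt n)$. Given $F$, each pair of $F$ is a non-edge independently with probability $1/2$, and no other pair of $U'\times V'$ is a non-edge. Given the relabelled graph and the unordered set of blocks, the hidden block is uniform among the $g$.

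*Step 2: simulate lists.* Put $R=\lceil1/\delta\rceil$ and $\alpha=1/(2R)$. For each non-edge, draw $R$ bits from the law $2\,\mathrm{Bernoulli}(\alpha)^{\otimes R}-\delta_{\mathbf 0}$, where $\delta_{\mathbf 0}$ is the point mass at zero. This is a probability law because $(1-\alpha)^R\ge1/2$. Give every other pair in $U\times V$ only zeros. Given $F$, all bits are independent, with mean $\alpha$ on $F$ and mean $0$ elsewhere.

Make proposals as follows. Draw a shape with $s(\mu)\le R$, with probability proportional to $\alpha^{-|\mu|}$, and draw a list from $\nu_\mu$. Read one unused bit for each of its $|\mu|$ reversed pairs, and accept if all are 1.

With unlimited bits, (4) shows that the accepted lists are independent draws from $p_{h_F}$ conditioned on $s(\mu)\le R$. Three errors remain.

- The empty shape has constant probability and is always accepted. So $O(N)$ proposals give $N$ lists, except with exponentially small probability.
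- A proposal reads a given pair with probability at most $R^2/M^2$. Some pair runs out of bits with probability at most $M^2\,O(N/M^2)^R=O(1/m)$.
- The conditioning changes the law of $N$ lists by at most $N(2\beta)^R=O(1/m)$.

Now apply Mallows noise. Given $F$, the simulated data are within $O(1/m)$ in total variation of $N$ independent draws from $p_{h_F,\theta}$.

*Step 3: decode.* Give the data to the estimator and draw $M^5$ lists from its output. With probability $1-o(1)$, the frequencies of the $\mathcal E_{uv}$ have the accuracy required for (5). Our choice of $\delta$ gives
$$M^2n^{3/2-\eta}/N=o(m^{3/2-\delta})=o(gk^2).$$
By Markov's inequality, $|\hat F\triangle F|=o(gk^2)$ with probability $1-o(1)$.

Write $U_1\times V_1$ for the hidden block. Steps 2 and 3 use only the relabelled graph. By the symmetry in Step 1, the rows indexed by $U_1$ therefore contain $o(k^2)$ errors with probability $1-o(1)$. So for some $u\in U_1$, the set $T_u=\{v\in V':(u,v)\notin\hat F\}$ satisfies $|T_u\triangle V_1|\le k_2/10$.

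*Step 4: test.* For each $u\in U'$, undo the relabelling and restrict $T_u$ to the original right half. Let $S_u$ be the set of original left vertices with at least $0.8k_2$ neighbours in $T_u$. Declare "planted" if some $S_u$ has at least $k/3$ members and at least $k/3$ common neighbours in the original right half.

In $G(m,1/2)$ such a complete bipartite subgraph exists with probability $o(1)$. In the planted graph, with probability $1-o(1)$, every left vertex outside the clique has at most $0.6k_2$ neighbours in $V_1$. For the row found in Step 3, these vertices have at most $0.7k_2$ neighbours in $T_u$, while members of $U_1$ have at least $0.9k_2$. Thus $S_u=U_1$ and the test accepts. Both error probabilities tend to zero, contrary to the hypothesis. ∎

## Appendix G. Proof of Theorem 3

*Upper bounds.* The family $\mathcal H(n,3,n)$ has at most $n^{3n}$ members. Among those which every list extends, choose $\hat h$ with the fewest extensions. An order $h'$ with $L(h')\le L(h)$ and $d_{TV}(p_{h'},p_h)>1/2$ admits less than half of $\mathcal L[h]$, so it survives with probability at most $2^{-N}$. A union bound proves the first claim. The second follows from Theorem 1 and Markov's inequality.

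*Lower bound.* Use the parameters of Appendix F, but stack $J=\lceil m^{1/2+8\delta}\rceil$ two-tier orders, each wholly above the next. The resulting order $h$ has $n=2MJ$ actors and lies in $\mathcal H(n,3,n)$. For large $m$, we have $m^2\ge\lceil n^{4/3-\eta}\rceil$.

Build one uniformly chosen layer from the input graph. Build the others in the same way from independent planted graphs with the guessed split. Concatenate the simulated lists. For a planted input and the correct guess, the total simulation error is $O(J/m)=o(1)$, and the hidden block is uniform among all $Jg$ blocks.

Suppose $d_{TV}(p_{\hat h},p_h)\le1/2$. Then $\mathcal I=\mathcal L[h]\cap\mathcal L[\hat h]$ contains at least half of each of the two sets. Among the pairs of $U'\times V'$ in layer $j$, let $f_j$ count the relations of $\hat h$ absent from $h$, and let $f_j'$ count the relations of $h$ absent from $\hat h$.

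The layers are independent under $p_h$. With probability at least $f_j/(2M^2)$, layer $j$ lies in $\mathcal E_{uv}$ for one of its $f_j$ pairs, and this excludes the list from $\mathcal I$. Hence $\exp(-\sum_jf_j/(2M^2))\ge1/2$, so $\sum_jf_j\le2M^2$.

Next let $\xi(l)$ count the layers $j$ of empty shape whose two middle actors form one of the $f_j'$ pairs. Under $p_h$ this is a sum of independent Bernoulli variables, with mean $\bar\xi\ge\sum_jf_j'/(2M^2)$. For $l\in\mathcal I$, exchanging one such middle pair gives a list in $\mathcal L[\hat h]\setminus\mathcal L[h]$. The new list determines both $l$ and the layer. Therefore
$$\sum_{l\in\mathcal I}\xi(l)\le|\mathcal L[\hat h]\setminus\mathcal L[h]|\le|\mathcal I|\le L(h).$$
If $\bar\xi\ge16$, Chebyshev's inequality gives $\xi\ge8$ on at least three quarters of $\mathcal L[h]$. The left side would then be at least $2L(h)$. So $\sum_jf_j'\le32M^2$.

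Thus $\hat h$ misclassifies at most $34M^2=o(Jgk^2)$ of these pairs. The symmetry argument of Step 3 and the test of Step 4 now detect the planted clique with probability at least $2/3-o(1)$, with false alarm probability $o(1)$. This contradicts the hypothesis. ∎
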